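# POLICY ITERATION AT SMALL NOISE: A SHARP SUPERPOLYNOMIAL TOLERANCE FOR PHYSICS-INFORMED EVALUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how small the $L^2$ residual of physics-informed policy iteration must be if the method is to keep the Newton rate of Howard's algorithm at small noise. We consider discounted problems with bounded control-affine drift, strongly concave reward and diffusion $\varepsilon^2\Delta$. We assume that the exact run is *regular*: it converges doubly exponentially with constants independent of $\varepsilon$, and its closed-loop drifts have divergence bounded below. In every dimension $d\ge2$, the worst-case critical tolerance is
$$\varepsilon^{(1+o(1))\log_2\log(1/\varepsilon)}.$$
Below it, the inexact run recovers the accuracy of the exact one, up to eight times the tolerance, after $O(\log\log(1/\varepsilon))$ iterations. Conversely, we construct a fixed smooth problem in which one residual of this order, followed by exact evaluations, keeps the error above $\varepsilon^{3/2}$ for order $\log(1/\varepsilon)$ iterations. Thus no tolerance polynomial in the noise guarantees Newton's rate. The same problem has a smooth initial policy, arbitrarily close to the optimum, from which exact policy iteration is not superlinear uniformly in the noise.

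## 1 INTRODUCTION

Howard's policy iteration solves a Hamilton–Jacobi–Bellman (HJB) equation through a sequence of linear equations. In its physics-informed version (PINN-PI), a network solves each of them up to an $L^2$ residual $p$. Kim et al. (2025, Theorem 2) state an error bound of the form
$$\|\tilde v_n-V\|_2\le C(p+\kappa^n),\qquad\kappa<1. \tag{1}$$
Their argument compares the inexact run with the exact one and controls the *policy mismatch* between them. It requires the product of the discount rate and the noise variance to be large.

Policy iteration is also Newton's method. One therefore expects that, near a smooth solution, $\kappa^n$ can be replaced by a doubly exponential term and small noise costs only a polynomial factor. We show that this expectation is false, and we find the exact price.

Let $\varepsilon$ be the noise amplitude. Policy improvement differentiates the evaluation error, which multiplies an oscillation of wavelength $\varepsilon$ by $1/\varepsilon$. The only compensating factor is the current Newton error, and it takes about $\log_2\log(1/\varepsilon)$ steps to fall below $\varepsilon$. This suggests an amplification of $\varepsilon^{-\log_2\log(1/\varepsilon)}$.

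Two obstacles stand between this count and a lower bound. First, policy evaluation regains a derivative along the drift, so the oscillation must stay transverse to the drift at every step. Second, exact steps improve the value monotonically, so amplification cannot cause divergence. One has to show that its nonlinear effect persists. Our contributions are:

- Along every regular run, a tolerance $\varepsilon^{\log_2\log(1/\varepsilon)+O(1)}$ preserves the Newton rate (Theorem 1).
- The exponent is sharp for $d\ge2$, including its leading constant. One slightly larger residual can raise the iteration count from $O(\log\log(1/\varepsilon))$ to at least order $\log(1/\varepsilon)$ (Theorem 2). This also gives the worst-case size of the policy mismatch.
- Exact policy iteration need not be superlinear uniformly in the noise, even from one fixed smooth policy arbitrarily close to the optimum (Theorem 3).

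## 2 RELATED WORK

**Classical Policy Iteration.** The algorithm is due to Howard (1960), and its identification with Newton's method to Puterman & Brumelle (1979). Santos & Rust (2004) and Bokanowski et al. (2009) prove superlinear convergence for discretized problems. Hall et al. (2026) show that nonmatching quadrature can prevent convergence.

**Controlled Diffusions.** Kerimkulov et al. (2020) prove exponential convergence and stability under inexact steps. Ma et al. (2024) obtain super-exponential rates for entropy-regularized problems. Gomes et al. (2026) study Newton's method and policy iteration for viscous Hamilton–Jacobi equations.

**Loss of Derivatives.** Tang et al. (2025) observe that deterministic policy iteration asks for one more derivative at each step, and they add numerical viscosity to avoid this. Playing quadratic convergence against derivative loss is a classical idea (Moser, 1961), and Lemma 1 uses it.

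**Physics-Informed and Neural Approaches.** Residual training follows Raissi et al. (2019). The closest positive result is that of Ito et al. (2021): at fixed ellipticity, neural policy iteration converges superlinearly in $H^2$ under an accuracy criterion on the linear solves. The revised version of Kim et al. (2025) treats bounded domains under a feedback-contraction condition. Wang et al. (2022) exhibit an instability of the $L^2$ loss caused by high dimension, whereas ours occurs in the plane. To our knowledge, no earlier work determines the tolerance needed for the Newton rate as the noise vanishes.

## 3 INFINITE-HORIZON STOCHASTIC OPTIMAL CONTROL

We normalize the discount rate to one. The state follows
$$dX_t=b(X_t,a_t)\,dt+\sqrt2\,\varepsilon\,dW_t\quad\text{in }\mathbb R^d,$$
and the controller maximizes $\mathbb E\int_0^\infty e^{-t}L(X_t,a_t)\,dt$. The value function is the bounded solution of
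$$V-\varepsilon^2\Delta V-H(x,\nabla V)=0,\qquad H(x,z):=\max_{a\in A}\{b(x,a)\cdot z+L(x,a)\}.$$

**Notations** We write
$$\Gamma:=\log(1/\varepsilon),\qquad\Lambda:=\log_2\Gamma .$$
The norm $\|\cdot\|_{C^k}$ is the largest supremum norm of a derivative of order at most $k$. Constants $C,c>0$ do not depend on $\varepsilon$ or on the iteration number. Throughout, $\varepsilon$ is sufficiently small.

**Assumption 1.**

*(A1) The control set $A$ is compact and convex.*

*(A2) $b(x,a)=b_0(x)+b_1(x)a$, with $b_0,b_1$ bounded and Borel. We put $B:=\sup|b|$.*

*(A3) $L$ is bounded, Borel in $x$, and continuous and $\mu_a$-strongly concave in $a$.*

The maximizer $a^*(x,z)$ is then unique and Lipschitz in $z$. The Hamiltonian is convex in $z$. Its gradient $\nabla_zH=b(x,a^*(x,z))$ is bounded by $B$ and is $\Theta$-Lipschitz in $z$, with $\Theta=\|b_1\|_\infty^2/\mu_a$.

## 4 HOWARD'S POLICY IMPROVEMENT ALGORITHM

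For a Borel policy $a$, let
$$\mathcal T[v,a]:=v-\varepsilon^2\Delta v-b(\cdot,a)\cdot\nabla v-L(\cdot,a).$$

**Algorithm 1 (exact run).** Given $a_0$, for $n\ge0$ let $v_n$ be the bounded solution of $\mathcal T[v_n,a_n]=0$, and set $a_{n+1}=a^*(\cdot,\nabla v_n)$.

The comparison principle gives $v_n\le v_{n+1}$. We study runs whose behavior is as favorable as Newton's method suggests.

**Definition 1.** *An exact run is **regular** if, for every $n\ge0$,*

*(R1) $b_n:=b(\cdot,a_n)$ is Lipschitz and $\operatorname{div}b_n\ge-1$;*

*(R2) $\|v_n-V\|_2+\|\nabla(v_n-V)\|_\infty\le2^{-2^n}$.*

Condition (R1) is the closed-loop divergence bound used in the energy estimate of Kim et al. (2025, Proposition 1). It does not follow from a bound at frozen controls, so we assume it, for the exact run only. The constants in (R2) are a normalization: a bound $Cq^{2^n}$ with $q<1$ takes this form after a bounded number of steps are discarded.

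## 5 PHYSICS-INFORMED POLICY ITERATION AT SMALL NOISE

As in (1), training is described by the residual that it leaves.

**Algorithm 2 (inexact run with tolerance $p$).** Put $\tilde a_0=a_0$. For $n\ge0$, take any $\tilde v_n\in v_n+H^2(\mathbb R^d)$ whose residual $r_n:=\mathcal T[\tilde v_n,\tilde a_n]$ satisfies $\|r_n\|_2\le p$. Set $\tilde a_{n+1}=a^*(\cdot,\nabla\tilde v_n)$.

We first collect the linear estimates. Their proof is in Appendix A.1.

**Proposition 1.** *Let $\mathcal Pu=u-\varepsilon^2\Delta u-\mathbf b\cdot\nabla u$, where $\mathbf b$ is Borel and $|\mathbf b|\le B$.*

*(a) For bounded $f$, the equation $\mathcal Pu=f$ has a unique bounded solution in $\bigcap_{q<\infty}W^{2,q}_{\rm loc}$. The comparison principle holds in this class, and $\|u\|_\infty\le\|f\|_\infty$. If $f$ decays exponentially, then so do $u$ and $\nabla u$, and $u\in H^2$.*

*(b) Every such solution on the ball of center $x$ and radius $\varepsilon^2$ satisfies $|\nabla u(x)|\le C(\varepsilon^{-2}\sup|u|+\sup|f|)$, with suprema over that ball.*

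*(c) If $\mathbf b$ is Lipschitz, $\operatorname{div}\mathbf b\ge-1$, $u\in H^2$ and $F=\|\mathcal Pu\|_2$, then*
$$\|u\|_2\le2F,\qquad\|\nabla u\|_2\le\varepsilon^{-1}F,\qquad\|\nabla u\|_{H^1}\le C\varepsilon^{-3}F.$$

**Theorem 1** (A sufficient tolerance)**.** *Let Assumption 1 hold and let $\varepsilon\le\varepsilon_0(d,B,\Theta)$. Suppose that the exact run is regular and that $p\le\varepsilon^{\Lambda+8d+4}$. Then every inexact run satisfies*
$$\|\tilde v_n-v_n\|_2\le\varepsilon^{-\Lambda-4}p\quad(n\ge0),$$
$$\|\tilde v_n-V\|_2\le8p+2^{-2^n}\quad(n\ge2\Lambda+7).$$

*Proof.* Set $e_n=\tilde v_n-v_n$ and $F_n=\|e_n-\varepsilon^2\Delta e_n-b_n\cdot\nabla e_n\|_2$, so that $F_0\le p$. For $n\ge1$, put $z=\nabla v_{n-1}$, $\tilde z=\nabla\tilde v_{n-1}$ and $\tilde b_n=\nabla_zH(\tilde z)$, suppressing $x$. We have $L(\cdot,a_n)=H(z)-b_n\cdot z$, and likewise for $\tilde a_n$. Subtracting the two evaluation equations gives
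$$\begin{aligned}e_n-\varepsilon^2\Delta e_n-b_n\cdot\nabla e_n={}&r_n+(\tilde b_n-b_n)\cdot\nabla(v_n-v_{n-1})+(\tilde b_n-b_n)\cdot\nabla e_n\\&+\big[H(\tilde z)-H(z)-\tilde b_n\cdot(\tilde z-z)\big].\end{aligned}$$
By convexity, the bracket has modulus at most $|\tilde b_n-b_n||\nabla e_{n-1}|$. Moreover,
$$|\tilde b_n-b_n|\le\min\{2B,\Theta|\nabla e_{n-1}|\}\le C|\nabla e_{n-1}|^{1/d}.$$
Hölder's inequality, the embedding $H^1\subset L^{2+2/d}$ and Proposition 1(c) yield
$$F_n\le p+\Theta\eta_n\varepsilon^{-1}F_{n-1}+C\varepsilon^{-6}F_{n-1}^{1/d}(F_n+F_{n-1}),$$
where $\eta_n:=\|\nabla(v_n-v_{n-1})\|_\infty\le2\cdot2^{-2^{n-1}}$. As long as $F_{n-1}\le\varepsilon^{8d}$, it follows that
$$F_n\le2p+K_nF_{n-1},\qquad K_n:=2\Theta\eta_n/\varepsilon+\varepsilon/2. \tag{2}$$

Let $n_1=\lceil\Lambda\rceil+3$. We always have $K_n\le C/\varepsilon$, and for $n\ge n_1$ we have $K_n\le\varepsilon$. Since $4n_1C^{n_1}\le1/\varepsilon$, induction on (2) gives $F_n\le\frac12\varepsilon^{-\Lambda-4}p$ for all $n$. In particular, the condition $F_n\le\varepsilon^{8d}$ is maintained.

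For $k\ge\Lambda+4$, (2) now gives $F_{n_1-1+k}\le3p+\varepsilon^kF_{n_1-1}\le4p$. Both claims follow from $\|e_n\|_2\le2F_n$ and (R2). $\square$

Our main result shows that the exponent $\Lambda$ is necessary.

**Theorem 2** (The tolerance is sharp)**.** *For every $d\ge2$ there is a problem satisfying Assumption 1, with $C^\infty$ data independent of $\varepsilon$, whose value function and optimal policy are both zero, and which has the following property.*

*For each $\delta\in(0,\frac12]$ there are $C,c>0$ such that, for all small $\varepsilon$, there exist a regular exact run and an inexact run from the same smooth policy with*
$$r_0\in C_c^\infty,\qquad\|r_0\|_2\le\varepsilon^{\Lambda-C\sqrt\Lambda},\qquad r_n=0\quad(n\ge1),$$
*and*
$$\|\tilde v_n-V\|_2\ge\varepsilon^{1+\delta},\qquad\|\tilde a_n\|_2\ge\varepsilon^\delta\qquad\text{for all }0\le n\le c\log(1/\varepsilon).$$

For $n\ge1$, $\tilde v_n$ is the true value of the policy $\tilde a_n$, so this error is a loss of performance. The exact run reaches accuracy $\varepsilon^2$ in $\Lambda+O(1)$ steps.

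**Corollary 1.** *Take the runs of Theorem 2 with $\delta=\frac12$, and put $p=\varepsilon^{\Lambda-C\sqrt\Lambda}$.*

*(i) $\sup_n\|\tilde v_n-v_n\|_2\ge\varepsilon^{-\Lambda+O(\sqrt\Lambda)}p$.*

*(ii) Fix $\theta,k>0$ and a nonnegative sequence with $\zeta_n^{1/n}\to0$. For all small $\varepsilon$, the bound*
$$\|\tilde v_n-V\|_2\le\varepsilon^{-(1-\theta)\Lambda}p+\varepsilon^{-k}\zeta_n$$
*fails for some $n$.*

*Proof.* At $n=\lfloor c\Gamma\rfloor$, the error of the exact run and both terms on the right in (ii) are at most $\varepsilon^2$. The error of the inexact run is at least $\varepsilon^{3/2}$. $\square$

Thus the geometric term in (1) cannot be made superlinear while the constants stay polynomial in $1/\varepsilon$. The perturbation can also be placed in the initial policy.

**Theorem 3** (Exact iteration)**.** *In the problem of Theorem 2, for every $k\in\mathbb N$ and $\eta>0$ there is a smooth policy $a_0$, independent of $\varepsilon$, with $\|a_0\|_{C^k}+\|a_0\|_{H^k}\le\eta$, whose exact runs $(v_n^\varepsilon)$ satisfy*
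$$\limsup_{n\to\infty}\ \sup_{0<\varepsilon<1}\|v_n^\varepsilon-V\|_2^{1/n}>0.$$

## 6 THE WORST-CASE EXAMPLE

### 6.1 THE CONTROL PROBLEM

Fix a small $t_1>0$ and define
$$t_{j+1}=\frac{t_j^2}{2(1+t_j)},\qquad c_j=t_{j+\lceil\sqrt j\,\rceil}.$$
Since $t_j^2/4\le t_{j+1}\le t_j^2/2$, we have
$$\log(1/t_j)\asymp2^j,\qquad c_j\le t_j^{2^{\sqrt j}}\le t_j^2,\qquad c_j^5\le c_{j+1}\le c_j^2. \tag{3}$$

Choose $\psi\in C_c^\infty((\frac13,3))$ with $\psi(s)=s-1$ on $[\frac12,2]$. Choose $\chi_0\in C_c^\infty((-2,2))$ with values in $[0,1]$ and equal to one on $[-1,1]$. We take both in the Gevrey class, with $k$th derivatives bounded by $C^{k+1}k!^2$. Put
$$g(s)=\sum_{j\ge1}c_jt_j\,\psi(s/t_j).$$
The summands have disjoint supports. By (3), $g$ is smooth and vanishes to infinite order at zero. For small $t_1$ we have $|g''|\le\frac1{10}$, and hence $|g'(s)|\le|s|/10$. The key property is
$$g(s)=c_j(s-t_j)\quad\text{on }[t_j/2,2t_j]. \tag{4}$$

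Let $A=[-\frac14,\frac14]^2$, identified with a subset of the first two coordinates of $\mathbb R^d$. Define
$$b(x,a)=-a,\qquad L(x,a)=-m(x_1)\ell(a),$$
$$m(s)=e^{s\chi_0(s)},\qquad\ell(a)=\tfrac12a_1^2+\tfrac12\big(a_2-g(a_1)\big)^2 .$$
On $A$ we have $D^2\ell\ge\frac12I$, so Assumption 1 holds. Since $\ell\ge0=\ell(0)$, both $V$ and the optimal policy vanish.

We work with costs $u=-v$. Evaluation and improvement become
$$u-\varepsilon^2\Delta u+a\cdot\nabla u=m\,\ell(a),\qquad a^{\rm new}=\Pi(\nabla u/m), \tag{5}$$
where $\Pi(z)=\arg\max_{a\in A}\{a\cdot z-\ell(a)\}$. The map $\Pi$ is $2$-Lipschitz and $\Pi(0)=0$.

Suppose $|z_1|\le\frac1{16}$, and write $(\alpha,\beta)=\Pi(z)$ and $q=\beta-g(\alpha)$. The number $\beta$ is the projection of $g(\alpha)+z_2$ onto $[-\frac14,\frac14]$. Hence $|q|\le\frac12$, we have $q=z_2$ when $|z_2|\le\frac18$, and $q\ge\frac18$ when $z_2\ge\frac18$. Also,
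$$(z_2-q)(\beta-\beta')\ge0\quad\text{for all }|\beta'|\le\tfrac14. \tag{6}$$
The constraint on $\alpha$ is inactive, because $|\partial_1\ell|>\frac1{16}$ with the sign of $\alpha$ at $\alpha=\pm\frac14$. Therefore
$$\alpha=z_1+g'(\alpha)q,\qquad|\alpha-z_1|\le|\alpha|/20. \tag{7}$$

### 6.2 THE EXACT RUN

From now on, we number iterates from $n_0:=\lceil\sqrt\Lambda\,\rceil$ instead of from zero. Set
$$\chi(x)=\chi_0(x_1)\prod_{i\ge2}\chi_0\big(x_i/(4\Gamma^4)\big),\qquad u_{n_0-1}=t_{n_0-1}\chi m,\qquad a_{n_0}=\Pi(\nabla u_{n_0-1}/m).$$

**Lemma 1.** *The exact run from $a_{n_0}$ is regular.*

The proof is in Appendix A.2.

### 6.3 A ONE-DIMENSIONAL MODEL

For $|x_1|\le1$ we have $m=e^{x_1}$. There, (5) preserves the form $e^{x_1}w(y)$, where $y=x_2$. Put $\lambda_\varepsilon=1-\varepsilon^2$. On $2\pi\varepsilon$-periodic functions, the resulting iteration is
$$\begin{gathered}(\alpha_n,\beta_n)=\Pi(w_n,w_n'),\qquad q_n=\beta_n-g(\alpha_n),\\ \mathcal L_nw_{n+1}:=(\lambda_\varepsilon+\alpha_n)w_{n+1}-\varepsilon^2w_{n+1}''+\beta_nw_{n+1}'=\tfrac12\alpha_n^2+\tfrac12q_n^2.\end{gathered} \tag{8}$$
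Since $\lambda_\varepsilon+\alpha_n\ge\frac12$, the solution is unique and $0\le w_{n+1}\le C$. Proposition 1(b) gives $|w_{n+1}'|\le C\varepsilon^{-2}$.

The constant solution starting from $s_{n_0-1}=t_{n_0-1}$ obeys
$$s_{n+1}=\frac{s_n^2}{2(\lambda_\varepsilon+s_n)}.$$
It stays very close to $t_n$ during the first $\Lambda$ steps. By (4), its drift in the $y$ direction almost vanishes, while $g'(s_n)\ne0$. This is what allows a full derivative to be lost at every step.

Write $\varphi_n=w_n-s_n$ and $\xi_n=\alpha_n-s_n$. Then (8) reads
$$\mathcal L_n\varphi_{n+1}=\tfrac12q_n^2+(s_n-s_{n+1})\xi_n+\tfrac12\xi_n^2. \tag{9}$$

Fix $\delta\in(0,\frac12]$. Let $N$ be the first index with $c_N<\varepsilon^{\delta/2}$, and let $h=c_{N-1}$. By (3),
$$\varepsilon^{\delta/2}\le h\le\varepsilon^{\delta/10},\qquad\Lambda-C\sqrt\Lambda\le N\le\Lambda,\qquad t_{N-1}\ge h^{1/20}. \tag{10}$$
Define amplitudes $Y_{n_0},\dots,Y_N$ by
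$$Y_N=\varepsilon h^{5/4},\qquad Y_{n+1}=\frac{t_nc_n}{2\varepsilon}Y_n .$$
For $n<N$ we have $t_nc_n\ge c_n^2\ge h^2\ge\varepsilon^{1/2}$, so the amplitudes increase. Also, (3) gives $\prod_{n<N}c_n\ge h^2$. Consequently,
$$Y_n\le Y_{N-1}\le2\varepsilon^2h^{1/5}\quad(n<N),\qquad Y_{n_0}\le\varepsilon h^{-4}(2\varepsilon)^{N-n_0}\le\varepsilon^{\Lambda-C\sqrt\Lambda}. \tag{11}$$

Start (8) from $w_{n_0}=s_{n_0}+Y_{n_0}\cos(y/\varepsilon)$. The next two lemmas describe the amplification and its aftermath. They are proved in Appendices A.3 and A.4.

**Lemma 2** (Amplification)**.** *For $n_0\le n<N$, both $w_n$ and $\alpha_n$ take values in $[t_n/2,2t_n]$. Furthermore,*
$$\|\varphi_N\|_\infty+\varepsilon\|\varphi_N'\|_\infty+\varepsilon^2\|\varphi_N''\|_\infty\le CY_N,$$
*and $w_N'\ge h^{5/4}/4$ on an interval of length $2\varepsilon$.*

**Lemma 3** (Slow decay)**.** *There is an integer $T$ with $c\Gamma\le T\le\Gamma/2$ such that, for $N\le n\le N+T$, we have $|\alpha_n|\le t_{N-1}/3$, and*
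$$w_n'\ge h^{3/2}/4,\qquad\beta_n\ge h^{3/2}/8$$
*on an interval of length $\varepsilon$.*

### 6.4 RETURN TO THE WHOLE SPACE

For integers $0\le j\le\Gamma+1$, let
$$Q_j=\{x:\ |x_1|\le1-2j\Gamma^{-2},\ \ |x_i|\le4\Gamma^4-2j\Gamma^3\ \text{for }i\ge2\}.$$
All these boxes contain $[-\frac12,\frac12]^d$.

**Lemma 4** (Localization)**.** *Let $(\alpha,\beta)$ be a continuous, periodic, $A$-valued function of $x_2$ with $|\alpha|\le\Gamma^{-6}$. Let $w$ be the periodic solution of $(\lambda_\varepsilon+\alpha)w-\varepsilon^2w''+\beta w'=\ell(\alpha,\beta)$, and put $U=e^{x_1}w(x_2)$. If $u$ is the bounded solution of (5) for any policy $a$, then for $j\le\Gamma$,*
$$\sup_{Q_{j+1}}\big(|u-U|+|\nabla(u-U)|\big)\le C\varepsilon^{-4}\Big(\sup_{Q_j}|a-(\alpha,\beta)|+e^{-\Gamma^3}\Big).$$

The proof is in Appendix A.5.

*Proof of Theorem 2.* Take the regular run of Lemma 1 and perturb its first evaluation:
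$$\tilde u_{n_0}=u_{n_0}+Y_{n_0}\chi m\cos(x_2/\varepsilon).$$
Perform all later evaluations exactly. The first residual is smooth and compactly supported. Its $L^2$ norm is at most $C\varepsilon^{-1}\Gamma^{2d}Y_{n_0}$, so (11) gives the required bound. Since $m\ell(\Pi(\nabla u/m))\le C|\nabla u|^2$, Proposition 1(a) shows inductively that all iterates of both runs belong to $H^2$.

Set $(\alpha_{n_0-1},\beta_{n_0-1})=(t_{n_0-1},0)$ and
$$d_j=\sup_{Q_j}\big|\tilde a_{n_0+j}-(\alpha_{n_0+j-1},\beta_{n_0+j-1})\big|.$$
Then $d_0=0$. By Lemmas 2 and 3, $|\alpha_n|\le2t_{n_0-1}\le\Gamma^{-6}$ for $n\le N+T$, so Lemma 4 applies. At the first step, we apply it to $u_{n_0}$ and $s_{n_0}e^{x_1}$, since the added perturbations agree on $Q_0$. As $\Pi$ is Lipschitz, we obtain
$$d_{j+1}\le\varepsilon^{-5}(d_j+e^{-\Gamma^3}).$$
There are at most $\Gamma$ steps. Hence, on $[-\frac12,\frac12]^d$ and for $n_0\le n\le N+T$,
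$$|\tilde u_n-e^{x_1}w_n|+|\tilde a_n-(\alpha_{n-1},\beta_{n-1})|\le e^{-\Gamma^3/2}. \tag{12}$$

For $n<N$, we have $w_n,\alpha_n\ge t_n/2\ge h/2$ everywhere. For $N\le n\le N+T$, Lemma 3 and $w_n\ge0$ give $w_n\ge\varepsilon h^{3/2}/8$ on a fixed fraction of every period. Similarly, $\beta_n\ge h^{3/2}/8$ on a fixed fraction of every period. Since $h^{3/2}\ge\varepsilon^{3\delta/4}$, (12) gives
$$\|\tilde u_n\|_2\ge\varepsilon^{1+\delta},\qquad\|\tilde a_n\|_2\ge\varepsilon^\delta\qquad(n_0\le n\le N+T).$$
This range contains at least $T\ge c\Gamma$ steps. $\square$

*Proof of Theorem 3.* Take $\delta=\frac12$ and define
$$a^\varepsilon=\Pi\big(\nabla(\chi m\,w_{n_0}(x_2))/m\big).$$
This policy has compact support and equals $(\alpha_{n_0},\beta_{n_0})$ on $Q_0$. By (3) and (11), it tends to zero in every $C^k$ and every $H^k$ as $\varepsilon\to0$.

Choose $\varepsilon_j\to0$ so fast that $\|a^{\varepsilon_j}\|_{C^{k+j}}+\|a^{\varepsilon_j}\|_{H^{k+j}}\le2^{-j}\eta$ for $j\ge1$. Let $a_0$ be the sum of translates of the policies $a^{\varepsilon_j}$ in the $x_2$ direction, with disjoint supports.

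The problem is invariant under these translations, and Lemma 4 places no condition on the policy outside the box. At noise $\varepsilon_j$, the preceding proof therefore applies in the $j$th translated box, starting one step later. It gives $\|v_n^{\varepsilon_j}-V\|_2\ge\varepsilon_j^{3/2}$ at $n=\lfloor c\log(1/\varepsilon_j)\rfloor$, for some $c>0$ and all large $j$. The upper limit is thus at least $e^{-3/(2c)}$. $\square$

## 7 DISCUSSION

Along regular runs, the estimate (1) can be improved to a doubly exponential one at small noise. For $d\ge2$, the worst-case price is a tolerance $\varepsilon^{(1+o(1))\log_2\log(1/\varepsilon)}$. In the example, the value function is zero, the control cost is uniformly strongly convex, and each exact evaluation has a stability constant independent of $\varepsilon$. The loss comes from composing improvement steps. A Sobolev loss of fixed order does not prevent it, because each derivative of $r_0$ costs only a factor $C/\varepsilon$.

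The results are asymptotic and concern the worst residual allowed by the tolerance. We do not claim that a particular optimizer produces this residual. The control cost is smooth and agrees with $\frac12|a|^2$ to infinite order at the optimum, but it is not analytic. We leave open the critical tolerance for exactly quadratic control costs and for $d=1$.

## A APPENDIX

### A.1 PROOF OF PROPOSITION 1

We use three standard facts for operators with constant elliptic principal part, bounded drift and nonnegative zeroth-order coefficient: the maximum principle for strong solutions, solvability of the Dirichlet problem on balls, and interior $W^{2,q}$ estimates (Gilbarg & Trudinger, 2001, Theorems 9.1, 9.15 and 9.11).

(a) Solve on increasing balls with zero boundary values and pass to the limit. Let $\langle x\rangle=(1+|x|^2)^{1/2}$. The function $\langle x\rangle+C$ is an unbounded supersolution, which extends comparison to bounded functions on $\mathbb R^d$. For small $\kappa>0$, we have $\mathcal Pe^{-\kappa\langle x\rangle}\ge\frac12e^{-\kappa\langle x\rangle}$. Comparison and interior estimates then give the decay and the $H^2$ bound.

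(b) Rescale the ball to unit size. The equation becomes $\varepsilon^2u-\Delta u-\mathbf b\cdot\nabla u=\varepsilon^2f$. Apply the interior estimate with $q>d$.

(c) Integration by parts gives
$$\tfrac12\|u\|_2^2+\varepsilon^2\|\nabla u\|_2^2\le F\|u\|_2 ,$$
which implies the first two bounds. The third follows from $\|D^2u\|_2=\|\Delta u\|_2\le\varepsilon^{-2}(F+\|u\|_2+B\|\nabla u\|_2)$. $\square$

### A.2 PROOF OF LEMMA 1

Call a quantity *moderate* if it is at most $\exp(2^{C(\log\Lambda)^2})$. Moderate quantities are closed under sums, products and powers of order $\Lambda^C$. By (3), the product of $t_{n_0-1}$ with any moderate quantity tends to zero.

All derivatives of $g$ of order $k\le3\Lambda$ are moderate. Indeed, the $j$th summand contributes at most $\|\psi^{(k)}\|_\infty t_j^{2^{\sqrt j}+1-k}$, and the exponent is positive for $j\ge(\log_2k)^2$.

On $|z|\le\frac1{16}$ we have $\Pi=(\nabla\ell)^{-1}$. By the chain rule, a $k$th derivative of this inverse is a sum of at most $(Ck)^{Ck}$ products of at most $Ck$ factors. Each factor is a derivative of $\ell$ or an entry of its bounded inverse Hessian. Thus the derivatives of $\Pi$ up to order $2\Lambda$ are moderate there. The same holds for $m$, $1/m$ and $\chi$.

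*Steps that lose a derivative.* Let $2\le k\le2\Lambda-1$, and let $\|u_n\|_{C^{k+1}}$ be below a small fixed constant. Put $f=m\ell(a_{n+1})$. Since $\Pi$, $\ell$ and $\nabla\ell$ vanish at zero, the chain rule gives a moderate $M_1$ such that
$$\|a_{n+1}\|_{C^k}\le M_1\|u_n\|_{C^{k+1}},\qquad\|f\|_{C^k}\le M_1\|u_n\|_{C^{k+1}}^2 .$$
For fixed $\varepsilon$, elliptic regularity makes all derivatives of $u_{n+1}$ bounded. Differentiating (5) up to $k$ times and applying the maximum principle yields
$$\|u_{n+1}\|_{C^k}\le\|f\|_{C^k}+2^{k+1}\|a_{n+1}\|_{C^k}\|u_{n+1}\|_{C^k}.$$
Hence there is a moderate $M\ge1$ such that
$$\|u_n\|_{C^{k+1}}\le1/M\quad\Longrightarrow\quad\|u_{n+1}\|_{C^k}\le M\|u_n\|_{C^{k+1}}^2 .$$
Fix a small $\tau\in(0,1/e)$ and let $J=\lceil\Lambda\rceil+3$. For small $\varepsilon$, we have $M\|u_{n_0-1}\|_{C^{J+2}}\le\tau$. It follows that
$$\|u_{n_0-1+i}\|_{C^2}\le\tau^{2^i}\qquad(0\le i\le J).$$

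*Steps that use the viscosity.* The kernel of $(1-\varepsilon^2\Delta)^{-1}$ has mass one, and its gradient has $L^1$ norm $C/\varepsilon$. So this operator maps $C^1$ to $C^2$ with norm at most $C/\varepsilon$. Applying it to $f-a_{n+1}\cdot\nabla u_{n+1}$ gives
$$\|u_n\|_{C^2}\le\varepsilon^2\quad\Longrightarrow\quad\|u_{n+1}\|_{C^2}\le C\varepsilon^{-1}\|u_n\|_{C^2}^2 .$$
Since $2^J\ge8\Gamma$, we have $C\varepsilon^{-1}\tau^{2^J}\le\tau^{2^{J-1}}\le\varepsilon^4$. Continuing from $i=J$, we obtain
$$\|u_{n_0+n}\|_{C^2}\le\tau^{2^n}\qquad(n\ge0).$$

For small $\tau$, every policy of the run is therefore Lipschitz with $|\operatorname{div}a_n|\le\frac12$. This proves (R1). Integrating (5) gives
$$\|u_{n_0}\|_1\le2\|m\ell(a_{n_0})\|_1\le Ct_{n_0-1}^2\Gamma^{4d}\le1.$$
By monotonicity, $0\le u_{n_0+n}\le u_{n_0}$. Hence $\|u_{n_0+n}\|_2^2\le\|u_{n_0+n}\|_\infty\le\tau^{2^n}$. Taking $\tau$ small proves (R2). $\square$

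### A.3 PROOF OF LEMMA 2

In the variable $\log s$, the recursion for $s_n$ is $2$-Lipschitz, and it differs from that for $t_n$ by at most $2\varepsilon^2$. Since $2^N\le\Gamma$, we obtain
$$|s_n-t_n|\le\varepsilon^{3/2}t_n\qquad(n\le N+1).$$

For $f=\sum_kf_ke^{iky/\varepsilon}$, define
$$|f|_0=\sum_k|f_k|,\qquad|f|_1=\sum_k\max\{1,|k|\}|f_k|.$$
The first is an algebra norm, and $|f'|_0\le|f|_1/\varepsilon$. The operator $S=(1-\varepsilon^2\partial_y^2)^{-1}$ satisfies $|Sf|_1\le|f|_0$. The operator $\mathcal M=2\varepsilon S\partial_y$ has multiplier $2ik/(1+k^2)$. It therefore has norm one for $|\cdot|_1$, and it advances the phase of $\cos(y/\varepsilon+\theta)$ by $\pi/2$.

Put $\omega=t_{n_0}+h^{1/5}$, so that $N\omega\to0$. We show inductively that
$$\Big|\frac{\varphi_n}{Y_n}-\cos\Big(\frac y\varepsilon+\frac{(n-n_0)\pi}2\Big)\Big|_1\le C(n-n_0)\omega\qquad(n_0\le n\le N). \tag{13}$$
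This holds at $n_0$. Suppose that it holds at some $n<N$, so that $|\varphi_n|_1\le2Y_n$.

By (11) and $t_n\ge h$, we have $w_n\in[0.9t_n,1.1t_n]$ and $|w_n'|\le\frac18$. Then (7) places $\alpha_n$ in $[t_n/2,2t_n]$, and (4) gives
$$q_n=\varphi_n',\qquad\xi_n=\varphi_n+c_n\varphi_n',\qquad\beta_n=c_n(s_n-t_n+\xi_n)+\varphi_n'.$$
Equation (9) becomes
$$(1-\varepsilon^2\partial_y^2)\varphi_{n+1}+E_n\varphi_{n+1}=t_nc_n\varphi_n'+f_n, \tag{14}$$
where
$$E_n\varphi=(s_n-\varepsilon^2+\xi_n)\varphi+\beta_n\varphi',$$
$$f_n=(s_n-s_{n+1}-t_n)c_n\varphi_n'+(s_n-s_{n+1})\varphi_n+\tfrac12\xi_n^2+\tfrac12(\varphi_n')^2.$$
Using (10) and (11), we find
$$|E_n\varphi|_0\le C\Big(t_n+\varepsilon^{1/2}+\frac{Y_n}{\varepsilon^2}\Big)|\varphi|_1\le C\omega|\varphi|_1,$$
$$\frac{|f_n|_0}{Y_{n+1}}\le C\Big(t_n+\varepsilon^{3/2}+\frac\varepsilon{c_n}+\frac{Y_n}{\varepsilon t_nc_n}\Big)\le C\omega .$$

Apply $S$ to (14) and invert $I+SE_n$ by a Neumann series. This produces a periodic $C^2$ solution, which equals $\varphi_{n+1}$ by uniqueness. It satisfies
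$$\big|\varphi_{n+1}/Y_{n+1}-\mathcal M\varphi_n/Y_n\big|_1\le C\omega ,$$
with a constant that uses only $|\varphi_n|_1\le2Y_n$. This proves (13).

At $n=N$, (13) bounds $\varphi_N$ and $\varphi_N'$, and (14) bounds $\varepsilon^2\varphi_N''$. Finally, $w_N'=h^{5/4}(-\sin(y/\varepsilon+\theta)+o(1))$ uniformly, for some phase $\theta$. The negative sine is at least $\frac12$ on an interval of length $2\pi\varepsilon/3>2\varepsilon$. $\square$

### A.4 PROOF OF LEMMA 3

Large gradients may now saturate the control constraint, and the argument allows for this. Let $K\ge8$ be a constant chosen below. Let $T$ be the largest integer with $K^T\le h^{-1/4}$. By (10), $c\Gamma\le T\le\Gamma/2$. For $N\le n\le N+T$, put
$$D_n=K^{n-N}h^4\le h^{15/4}.$$

**Step 1: $\|\varphi_n\|_\infty\le D_n$.** This holds at $N$, since $CY_N\le\varepsilon\le h^4$. Suppose that it holds up to $n$. The constants in this step do not depend on $K$.

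We have $|w_n|\le s_N+D_n\le t_{N-1}/4$, so (7) gives $|\alpha_n|\le t_{N-1}/3$. Only the summands of $g$ with $j\ge N$ meet this range. Hence
$$|g(\alpha_n)|+|g'(\alpha_n)|\le Cc_N\le Ch^2. \tag{15}$$
By (7),
$$|\xi_n|\le D_n+Ch^2|q_n|\le\tfrac1{20}q_n^2+C_1D_n.$$
The last two terms of (9) together have modulus at most $|\xi_n|$. Therefore
$$\tfrac9{20}q_n^2-C_1D_n\le\mathcal L_n\varphi_{n+1}\le\tfrac{11}{20}q_n^2+C_1D_n. \tag{16}$$

We claim that
$$\mathcal L_n\varphi_n\ge\tfrac25q_n^2-C_2D_n. \tag{17}$$
For $n=N$, we have $q_N=\varphi_N'$, and the claim follows from Lemma 2 and (15). For $n>N$, write
$$\mathcal L_n\varphi_n=\mathcal L_{n-1}\varphi_n+(\alpha_n-\alpha_{n-1})\varphi_n+(\beta_n-\beta_{n-1})w_n'.$$
By (6) and (15), the last term is at least
$$(\beta_n-\beta_{n-1})q_n\ge q_n^2-q_nq_{n-1}-Ch^2|q_n|.$$
Now use (16) at $n-1$ and the inequality $\frac9{20}q_{n-1}^2-q_nq_{n-1}\ge-\frac59q_n^2$. This gives $\mathcal L_n\varphi_n\ge\frac49q_n^2-Ch^2|q_n|-CD_n$, which implies (17).

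The zeroth-order coefficient of $\mathcal L_n$ is at least $\frac12$. By (16), (17) and the maximum principle,
$$-2C_1D_n\le\varphi_{n+1}\le2\varphi_n+(2C_1+4C_2)D_n.$$
Taking $K=8+2C_1+4C_2$ closes the induction. The bound on $\alpha_n$ and (15) then hold for all $N\le n\le N+T$.

**Step 2: a slope survives each iteration.** Put
$$\rho_n=8^{-(n-N)}h^{5/4}/4\ge h^{3/2}/4\ge\varepsilon^{1/2}.$$
Suppose that $n<N+T$ and $w_n'\ge\rho_n$ on an interval $I_n$. Then $q_n\ge\rho_n$ there. Since $h^2=o(\rho_n)$, (15) gives $q_n/2\le\beta_n\le\frac85q_n$ on $I_n$.

Let $P=w_{n+1}'$. By (16), Step 1 and $D_{n+1}=o(\rho_n^2)$,
$$\varepsilon^2P'\le\beta_nP-\tfrac9{20}q_n^2+CD_{n+1}\le\beta_nP-\tfrac25q_n^2\le\beta_n\big(P-\rho_n/4\big)\quad\text{on }I_n.$$
If $P(y_*)<\rho_n/8$ at some $y_*\in I_n$, Gronwall's inequality yields
$$\frac{\rho_n}4-P(y)\ge\frac{\rho_n}8\exp\Big(\frac{\rho_n(y-y_*)}{2\varepsilon^2}\Big)\qquad(y\in I_n,\ y\ge y_*).$$
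At $y=y_*+\varepsilon^{5/4}$, this contradicts $|P|\le C\varepsilon^{-2}$. Hence $w_{n+1}'\ge\rho_n/8=\rho_{n+1}$ on the interval $I_{n+1}$ obtained by removing a length $\varepsilon^{5/4}$ from the right end of $I_n$.

Lemma 2 supplies $I_N$ of length $2\varepsilon$, and $T\varepsilon^{5/4}\le\varepsilon$. So every $I_n$ has length at least $\varepsilon$. On it, $w_n'\ge\rho_n$ and $\beta_n\ge\rho_n/2$. $\square$

### A.5 PROOF OF LEMMA 4

Write $\bar a=(\alpha,\beta)$ and $D=u-U$, and let $\varrho=\sup_{Q_j}|a-\bar a|$. On $Q_j$,
$$D-\varepsilon^2\Delta D+\bar a\cdot\nabla D=m\big(\ell(a)-\ell(\bar a)\big)-(a-\bar a)\cdot\nabla u .$$
Proposition 1 gives $|u|\le C$ and $|\nabla u|\le C\varepsilon^{-2}$. Hence the right side is bounded by $C\varepsilon^{-2}\varrho$, and $|D|\le C$ on $Q_j$.

Let $R_i$ be the half-widths of $Q_j$. Put $\kappa_1=\Gamma^5$ and $\kappa_i=1$ for $i\ge2$, and define
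$$\Psi(x)=\sum_{i=1}^d\frac{\cosh(\kappa_ix_i)}{\cosh(\kappa_iR_i)}.$$
Since $\varepsilon^2\kappa_i^2+\kappa_i|\bar a_i|\le1$ for each $i$, the function $\Psi$ is a supersolution. It is at least one on $\partial Q_j$. The maximum principle gives
$$|D|\le C\varepsilon^{-2}\varrho+C\Psi\quad\text{on }Q_j.$$
On the box halfway between $Q_j$ and $Q_{j+1}$, we have $\Psi\le2de^{-\Gamma^3}$. This box contains the $\varepsilon^2$-neighborhood of $Q_{j+1}$. Proposition 1(b) then bounds $\nabla D$ on $Q_{j+1}$ as claimed. $\square$
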